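\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{sasm}[thm]{Standing Assumption}

\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}

\begin{document}
\title{Finitely Many Limit Trajectories at Almost Every Threshold in Branchwise Contracting Stochastic Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time nonlinear systems with random parameters whose dynamics switch, possibly discontinuously, when $m$ Lipschitz functions of the state cross thresholds. For such systems, a contraction inequality for the Jacobian does not imply incremental stability. We show what it does imply on a compact invariant set, when the branches are uniformly $C^1$. For an arbitrary parameter process, and for all thresholds outside a set of Hausdorff dimension at most $m-1$, the trajectories from any countable set of initial states almost surely merge exponentially into finitely many. No noise density, transversality, or injectivity is required. For time-invariant systems driven by i.i.d.\ processes and irreducible finite Markov chains, convergence to finitely many reference trajectories is exponential in the mean, uniformly in the initial state. If, in addition, the switching is dithered and the invariant set is a convex body, we obtain a necessary and sufficient condition for uniform incremental exponential stability in the first moment. In the deterministic case, the same proof shows that piecewise contractions of $\bR^n$ with locally Lipschitz switching functions are asymptotically periodic for almost every threshold, in every dimension and without smoothness.
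\end{abstract}

\section{Introduction}
Contraction theory infers the convergence of trajectories to one another from the stability of a variational system \cite{LS:98,FS:14}. Kawano and Hosoe \cite{KH:21} developed it for discrete-time systems whose parameters follow a general stochastic process, building on the linear theory of \cite{HH:22}. They characterize uniform incremental exponential stability (UIES) in the second moment by a matrix inequality for the Jacobian. Continuous-time counterparts are studied in \cite{KLS:26,Wu:26}.

The system class of \cite{KH:21} is meant to include state-dependent switching, as produced by relays, quantizers, and resets. However, the step from the variational system to pairs of trajectories integrates along the image of a path, and a discontinuous map cuts this path. The sufficiency statements of \cite{KH:21} are valid for $C^1$ dynamics, but they fail for a scalar relay (Section~\ref{relay:sec}). Contraction conditions for switched systems usually avoid this by restricting the jumps \cite{FHB:16}. We ask instead what the Jacobian inequality implies when the jumps are arbitrary.

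The difficulty is that a trajectory may approach the switching surfaces faster than its neighbors approach it. Noise with a density prevents this, but a finite Markov chain or a deterministic input offers no such protection. Even without any input, this is the central difficulty in the theory of piecewise contractions. As far as we know, the results there for almost every parameter require one dimension, affine branches, or additional hypotheses on the family \cite{BD:09,NPR:18,GP:24}. For smooth random diffeomorphisms with negative Lyapunov exponents, clustering into finitely many random points goes back to Le Jan \cite{LJ:87}.

Our first main result is that, for a general process and almost every threshold, the Jacobian inequality on a compact invariant set leaves only finitely many limit trajectories for any countable set of initial states. The second is a uniform bound on the probability of being near a switching surface when the thresholds are drawn at random once. For time-invariant systems with i.i.d.\ or irreducible finite Markov parameters, we then derive moment estimates and, under dither, an exact condition for first moment UIES. The results on thresholds rest on one estimate, Lemma~\ref{key:lem}, which holds for every realization of the process. Its proof adapts the entropy decrement argument that Tao introduced in number theory \cite{Tao:16}.

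Section~\ref{det:sec} reviews the deterministic problem and states our result for it. Section~\ref{pf:sec} introduces the stochastic systems. Section~\ref{gen:sec} treats general processes, and Section~\ref{app:sec} treats i.i.d.\ and Markov processes. Examples and conclusions follow in Sections~\ref{ex:sec} and~\ref{con:sec}. The proofs are collected in the appendices.

{\it Notation:}
The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the induced norm. A process $\xi=(\xi_k)_{k\in\mathbb Z}$ with values in a Euclidean space is specified by its conditional laws given the past. As in \cite{KH:21}, $\bP_0$ and $\bE_0$ denote probability and expectation given the past before the initial time $k_0$, and $\cF_k$ is generated by $\xi_{k_0},\dots,\xi_k$. Shannon entropy and mutual information, with natural logarithms, are $H(\cdot)$ and $I(\cdot\,;\cdot)$. The letter $C$ denotes constants that may change from line to line.

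\section{Deterministic Systems: Known Results and a Generalization}\label{det:sec}
Consider maps $g_s:\bR^n\to\bR^n$, $s\in\{0,1\}^m$, functions $h_1,\dots,h_m:\bR^n\to\bR$, a threshold vector $c\in\bR^m$, and the system
\begin{align}
z_{k+1}=g_{s_k}(z_k),\qquad s_{k,j}=1\iff h_j(z_k)\ge c_j. \label{det:sys}
\end{align}
When all $g_s$ are contractions, one expects that typically every trajectory converges to one of finitely many periodic orbits.

On the interval, Nogueira, Pires, and Rosales proved this for almost every choice of break points \cite{NPR:18}, and Gaiv\~ao showed for affine families that the exceptional set has dimension zero \cite{Gaivao}. Bruin and Deane treated planar similarities \cite{BD:09}. In higher dimensions, Jain and Liverani proved topological genericity for piecewise injective maps \cite{JL:25}. Gaiv\~ao and Pires gave criteria for families of locally bi-Lipschitz maps and applied them to affine branches on polyhedral partitions \cite{GP:24}. One obstacle for $n\ge2$ is that the number of switching sequences can grow exponentially \cite{KR:06}.

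We measure exceptional sets as follows.

\begin{defn}
A compactly supported probability measure $\mu$ on $\bR^m$ is a \emph{H\"older law} if there are $C_\mu,\beta>0$ such that
\[
\mu\{c:|c_j-v|\le r\}\le C_\mu r^\beta\quad\text{for all } j,\ v\in\bR,\ r>0.
\]
A Borel set is \emph{negligible} if it is null for every H\"older law.
\end{defn}

\begin{rem}\label{neg:rem}
A negligible set has Lebesgue measure zero, and its Hausdorff dimension is at most $m-1$. Indeed, by Frostman's lemma \cite[Ch.~8]{Mattila}, a Borel set of dimension greater than $m-1+\beta$ carries a compactly supported probability measure that gives mass $O(r^{m-1+\beta})$ to balls of radius $r$. Covering a slab by $O(r^{1-m})$ balls shows that this is a H\"older law. Likewise, a negligible set meets the diagonal $c_1=\dots=c_m$ in a set of dimension zero.
\end{rem}

\begin{thm}\label{det:thm}
Let all $g_s$ have Lipschitz constant less than one in a common norm, and let all $h_j$ be locally Lipschitz. For every $c$ outside a negligible set, the system~\eqref{det:sys} has finitely many periodic orbits, none of them meets a surface $\{h_j=c_j\}$, and every trajectory converges exponentially to one of them.
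\end{thm}

Only the thresholds are varied. The branches need not be injective or differentiable. The dimension $m-1$ cannot be lowered (Section~\ref{exc:sec}).

\section{Problem Formulations}\label{pf:sec}
Let $\xi$ be a general process. It need not be stationary, and it may be deterministic. We consider
\begin{align}
x_{k+1}=f_k(x_k,\xi_k,s_k),\qquad s_{k,j}=1\iff h_{k,j}(x_k,\xi_k)\ge c_j, \label{sys}
\end{align}
with state $x_k\in\bR^n$ and switching signal $s_k\in\{0,1\}^m$. We call $f_k(\cdot,\eta,s)$ a \emph{branch}. Trajectories that are compared always share $\xi$ and $c$.

\begin{sasm}
The functions $f_k$ and $h_{k,j}$ are Borel measurable, each branch is continuous, and there is $L>0$ such that every $h_{k,j}(\cdot,\eta)$ is $L$-Lipschitz. Initial states belong to a fixed nonempty compact set $X\subset\bR^n$.
\end{sasm}

Following \cite{KH:21}, the system is \emph{UIES in the $p$th moment} if there are $C>0$ and $\lambda\in(0,1)$ such that
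\[
\bE_0[|x_k-x_k'|^p]\le C\lambda^{k-k_0}|x_{k_0}-x'_{k_0}|^p
\]
for all $k\ge k_0$, all initial states, and all pasts.

To a trajectory we associate its \emph{margin} and its \emph{frozen flow},
\begin{align*}
\Delta_k&:=\min_j|h_{k,j}(x_k,\xi_k)-c_j|,\\
\psi_{a,b}&:=f_{b-1}(\cdot,\xi_{b-1},s_{b-1})\circ\dots\circ f_a(\cdot,\xi_a,s_a),\qquad \psi_{a,a}:=\mathrm{id}.
\end{align*}
The frozen flow applies the switching signal of this trajectory to other states. By induction on $k$, if
\begin{align}
L|\psi_{a,k}(y)-x_k|<\Delta_k\quad\text{for all }k\ge a, \label{shadow}
\end{align}
then $\psi_{a,k}(y)$ is itself a trajectory of~\eqref{sys}, with the same switching signal.

\begin{defn}\label{bw:def}
For $\gamma>0$ and $\rho\in(0,1]$, let $\cR_a(\rho)$ be the event that
\[
|\psi_{a,k}(y)-x_k|\le\rho^{-1}e^{-2\gamma(k-a)}|y-x_a|\quad\text{whenever } k\ge a \text{ and } |y-x_a|\le\rho.
\]
The system is \emph{branchwise contracting at $c$} if $X$ is positively invariant and there are $\gamma,\alpha,C_0>0$ such that
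\begin{align}
\bP_0(\cR_{k_0}(\rho))\ge1-C_0\rho^\alpha \label{bw}
\end{align}
for all $\rho\in(0,1]$, initial times, initial states, and pasts. It is \emph{surely} branchwise contracting if, for some fixed $\rho_0$, the event $\cR_{k_0}(\rho_0)$ always holds.
\end{defn}

The event $\cR_a(\rho)$ grows when $\rho$ or $\gamma$ decreases. We therefore take $1/\gamma$ to be an integer. Two trajectories are said to \emph{merge} if their switching signals eventually agree and $|x_k-x'_k|=O(e^{-\gamma k})$. This is an equivalence relation.

Definition~\ref{bw:def} is what the Jacobian inequality provides when the branches are smooth.

\begin{asm}\label{smooth:asm}
The branches are of class $C^1$. Their Jacobians are bounded and uniformly continuous in $x$, uniformly in $(k,\eta,s)$.
\end{asm}

Let $J_k:=\partial f_k(x_k,\xi_k,s_k)/\partial x$ and $\Phi_k:=J_{k-1}\cdots J_{k_0}$. After the conditional expectation is absorbed into the matrix, the condition of \cite{KH:21} reads
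\begin{align}
b_1I\preceq P_{k_0}(x_{k_0})\preceq b_2I,\qquad
\bE_0[J_{k_0}^\top P_{k_0+1}(x_{k_0+1})J_{k_0}]\preceq\lambda P_{k_0}(x_{k_0}) \label{KH}
\end{align}
for all initial times, initial states, and pasts. Here $b_1,b_2>0$, $\lambda\in(0,1)$, and $P_k(x)$ is a measurable function of $x$ and of the past before time $k$. Iterating~\eqref{KH} gives $\bE_0[|\Phi_kv|^2]\le(b_2/b_1)\lambda^{k-k_0}|v|^2$. Summing over a basis, we obtain the case $p=2$ of
\begin{align}
\bE_0[\|\Phi_k\|^p]\le C\lambda^{k-k_0}\quad\text{for all $k\ge k_0$, initial states, and pasts.} \label{jac}
\end{align}

\begin{prop}\label{bw:prop}
Suppose that Assumption~\ref{smooth:asm} holds and that $X$ is positively invariant at $c$. If~\eqref{jac} holds for some $p>0$ and $\lambda\in(0,1)$, in particular if~\eqref{KH} holds, then the system is branchwise contracting at $c$.
\end{prop}

The hypothesis concerns only the actual trajectories at the given threshold. Individual branches may expand, and $P_k$ may be discontinuous and depend on $c$.

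\section{Synchronization for General Processes}\label{gen:sec}
\subsection{At Almost Every Threshold}
Our first main result places no restriction on the law of $\xi$.

\begin{thm}\label{main:thm}
Fix an initial time and a past. There is a negligible set $\cE\subset\bR^m$ such that the following holds whenever $c\notin\cE$ and the system~\eqref{sys} is branchwise contracting at $c$.
\begin{enumerate}
\item There is an almost surely finite random integer $N$ such that, for each countable $D\subset X$, the trajectories starting in $D$ almost surely form at most $N$ merging classes.
\item If the system is surely branchwise contracting, then almost surely the trajectories from all of $X$ form finitely many merging classes.
\end{enumerate}
\end{thm}

\begin{rem}
The idea of the proof is as follows. By contraction, the last $\ell$ switching symbols essentially determine the state up to $e^{-\gamma\ell}$. If the state is this close to a switching surface, these symbols contain a number of digits of $c_j$ proportional to $\ell$. The threshold is the same in every time window, so frequent close approaches make consecutive windows redundant. The entropy per symbol then drops by a fixed amount each time the window length is multiplied by a fixed factor, which cannot continue for long. Once close approaches are rare, there are few switching sequences, and few thresholds can be approached at all.
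\end{rem}

\subsection{With Thresholds Drawn Once at Random}
The set $\cE$ depends on the law of $\xi$. After averaging over the threshold, the estimates are uniform in the initial time and the past, as in \cite{KH:21}.

\begin{thm}\label{rand:thm}
Let $c$ be drawn once from a H\"older law $\mu$, independently of $\xi$. Suppose that the system is branchwise contracting at $\mu$-almost every $c$, with common constants. Then there are $C,\sigma>0$, depending only on $n,m,X,L,\mu,\gamma,\alpha,C_0$, such that
\begin{align}
(\mu\otimes\bP_0)(\Delta_k\le r)\le Cr^\sigma \label{margin}
\end{align}
for all $r>0$, $k\ge k_0$, initial states, and pasts. Moreover, let $\rho\in(0,1]$ and $d:=|x_{k_0}-x'_{k_0}|$. With probability at least $1-C\rho^\sigma-C(d/\rho)^\sigma$, the two trajectories have the same switching signal and
\[
|x_k-x'_k|\le\rho^{-1}e^{-2\gamma(k-k_0)}d\quad\text{for all }k\ge k_0.
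\]
\end{thm}

Thus a single random offset of the thresholds restores local incremental exponential stability with high probability.

\section{Applications}\label{app:sec}
\subsection{I.I.D.\ Processes and Finite-mode Markov Chains}
We now specialize the process and take $k_0=0$.

\begin{asm}\label{markov:asm}
The functions $f_k=f$ and $h_{k,j}=h_j$ do not depend on $k$. Moreover, $\xi_k=(\iota_k,w_k)$, where $\iota$ is an irreducible homogeneous finite Markov chain and $w$ is an i.i.d.\ process independent of $\iota$.
\end{asm}

Either component may be trivial, and the law of $w_k$ is arbitrary. The past enters only through the \emph{initial mode} $\iota_{-1}$.

\begin{thm}\label{markov:thm}
Suppose that Assumption~\ref{markov:asm} holds. For every $c$ outside a negligible set at which the system is branchwise contracting, there are an integer $N\ge1$, $C>0$, and $\lambda\in(0,1)$ with the following property. For each initial mode, there are $z^1,\dots,z^N\in X$ whose trajectories satisfy $\bP_0(|z^i_k-z^j_k|\to0)=0$ for $i\ne j$, and
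\begin{align}
\bE_0\Big[\min_i|x_k-z^i_k|\Big]\le C\lambda^k\quad\text{for all }x_0\in X,\ k\ge0. \label{ref}
\end{align}
In particular, $\sup_{x_0,x_0'\in X}\bE_0[|x_k-x'_k|]$ decays exponentially if and only if $\bP_0(|x_k-x'_k|\to0)>0$ for every pair of initial states.
\end{thm}

Since $X$ is bounded, \eqref{ref} implies exponential decay of all positive moments.

\subsection{Dithered Switching}
The bound~\eqref{ref} is not proportional to an initial distance. It cannot be in general, because two close states may lie on opposite sides of a fixed surface. Dither removes both this problem and the exceptional thresholds.

\begin{thm}\label{dither:thm}
Suppose that Assumptions~\ref{smooth:asm} and~\ref{markov:asm} hold, and that $X$ is convex, has nonempty interior, and is positively invariant at $c$. Suppose also that, for some $C_1>0$,
\begin{align}
\bP_0(|h_j(x,\xi_0)-c_j|\le r)\le C_1r \label{dither}
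\end{align}
for all $j$, $x\in X$, $r>0$, and initial modes. Then the system is UIES in the first moment if and only if both of the following hold:
\begin{enumerate}
\item the estimate~\eqref{jac} holds with $p=1$ and some $\lambda\in(0,1)$;
\item $\bP_0(|x_k-x'_k|<r\text{ for some }k)>0$ for all $r>0$, all $x_0,x'_0\in X$, and all initial modes.
\end{enumerate}
\end{thm}

Condition 2) is purely qualitative, and the sizes of the jumps do not enter the criterion. Conditions of this type are known for the synchronization of continuous random maps \cite{Newman:18}.

\section{Examples}\label{ex:sec}
\subsection{A Scalar Relay}\label{relay:sec}
On $X=[0,1]$, consider
\[
x_{k+1}=x_k/4+s_k/2,\qquad s_k=1\iff x_k+w_k\ge c.
\]
The inequality~\eqref{KH} holds with $P=1$. If $w\equiv0$ and $0<c<2/3$, then $0$ and $2/3$ are both equilibria. Hence ``finitely many'' cannot be replaced by ``one'' in our theorems.

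Now let $c=1/2$, and let $w$ be i.i.d.\ and uniform on $[-1,1]$. All states use the same branch when $w_k\ge1/2$, so Theorem~\ref{dither:thm} gives UIES in the first moment. On the other hand, two states switch differently with probability $|x_0-x'_0|/2$, so
\[
\bE_0[|x_1-x'_1|^p]\ge2^{-p-1}|x_0-x'_0|.
\]
The system is therefore not UIES in the $p$th moment for any $p>1$.

\subsection{Exceptional Thresholds}\label{exc:sec}
Let $z_{k+1}=(z_k+1-s_k)/2$, where $s_k=1$ if and only if $z_k\ge c$, and $0<c<1$. On the invariant interval where $y=2z-c\in[0,1)$, this is the contracted rotation $y\mapsto y/2+1-c/2 \pmod 1$. Its rotation number, which is the frequency of $s_k=1$, takes every irrational value in $(0,1)$ as $c$ varies; see \cite{LN:18}. At these thresholds the switching signal is not eventually periodic, and the conclusion of Theorem~\ref{det:thm} fails. Adding $m-1$ unused switching functions gives an exceptional set that contains a hyperplane.

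\subsection{Quantized Feedback for a Markov Jump System}
Consider
\[
x_{k+1}=A_{\iota_k}\tanh(x_k)+Bu(s_k)+w_k
\]
under Assumption~\ref{markov:asm}. Here $\tanh$ acts componentwise, $w$ is bounded, and $u$ is any function of the comparator outputs. A large ball is invariant for every $c$. Let $\pi_{j,i}$ be the transition probability from $i$ to $j$, and suppose that diagonal matrices $P_i\succ0$ satisfy
\[
\sum_j\pi_{j,i}A_j^\top P_jA_j\preceq\lambda P_i\quad\text{for all }i,\qquad\lambda\in(0,1).
\]
The Jacobian is $A_jG$ with $G$ diagonal and $0\preceq G\preceq I$. Since $GP_iG\preceq P_i$, the inequality~\eqref{KH} holds for every $c$. One set of LMIs thus yields~\eqref{ref} for almost every placement of the quantizer levels, whatever $B$ and $u$ are. For instance, the scalar gains $0.3$ and $1.3$, chosen independently with equal probabilities, give $\lambda=0.89$, although one mode expands near the origin.

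\section{Conclusion}\label{con:sec}
Under discontinuous state-dependent switching, the Jacobian inequality of stochastic contraction theory no longer guarantees a single limit trajectory. On a compact invariant set, it guarantees finitely many at almost every threshold, in the sense of Theorem~\ref{main:thm}, for an arbitrary parameter process. For i.i.d.\ and finite Markov parameters we obtained moment estimates and, with dither, an exact condition for first moment UIES. The exponents in our proofs are far from optimal. Computing the number of limit trajectories and treating unbounded state sets are left for future work.

\appendices
\section{Proof of Proposition~\ref{bw:prop}}\label{bw:app}
\begin{IEEEproof}
By Jensen's inequality, we may assume $p\le1$. Let $\Lambda\ge1$ bound the Jacobians of the branches. Choose $\ell\ge1$ with $C\lambda^\ell\le1/8$ in~\eqref{jac}. Choose $\delta>0$ such that the Jacobian of any composition of $\ell$ branches varies by at most $8^{-1/p}$ over distances at most $\delta$.

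Divide time into blocks of length $\ell$, starting at $k_0$. Let $G_i$ be $8^{-1/p}$ plus the norm of the product of the $J_k$ over block $i$. Then $G_i$ is a Lipschitz constant of the frozen flow over this block, on the ball of radius $\delta$ about the state at the start of the block. The conditional expectation of $G_i^p$ given the past is at most $1/4$. Hence $4^i(G_0\cdots G_{i-1})^p$ is a nonnegative supermartingale. By the maximal inequality, for $t\ge1$, with probability at least $1-t^{-p}$,
\[
G_0\cdots G_{i-1}\le t\,4^{-i/p}\quad\text{for all }i.
\]

On this event, let $|y-x_{k_0}|\le\delta/t$. By induction, the frozen distance at the start of block $i$ is at most $t4^{-i/p}|y-x_{k_0}|\le\delta$. Defining $\gamma$ by $e^{2\gamma\ell}=4^{1/p}$, we get
\[
|\psi_{k_0,k}(y)-x_k|\le\Lambda^\ell4^{1/p}\,t\,e^{-2\gamma(k-k_0)}|y-x_{k_0}|.
\]
Put $C':=\max\{\Lambda^\ell4^{1/p},1/\delta\}$ and $t:=1/(C'\rho)$. Then $\cR_{k_0}(\rho)$ fails with probability at most $(C'\rho)^p$ when $\rho\le1/C'$. For larger $\rho$ this bound is trivial.
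\end{IEEEproof}

\section{An Estimate for Approachable Thresholds}\label{key:app}
Fix $\gamma,\kappa>0$, a realization of $\xi$, and a time window $[a,a+T]$ with $T\ge1$. We suppress $\xi$ from the notation. A \emph{path for $c$} consists of states $x_a,\dots,x_{a+T}\in X$ and symbols $s_a,\dots,s_{a+T-1}$ such that
\[
x_{k+1}=f_k(x_k,s_k),\qquad(2s_{k,j}-1)(h_{k,j}(x_k)-c_j)\ge0.
\]
Thus ties may be resolved either way. Margins and frozen flows are defined as before. The path is \emph{regular} if
\begin{align}
|\psi_{i,k}(y)-x_k|\le e^{-\gamma(k-i)}\quad\text{whenever }a\le i\le k\le a+T\text{ and }|y-x_i|\le e^{-\kappa T}. \label{reg}
\end{align}
Let $B_{a,T}$ be the set of $c$ that admit a regular path with $\Delta_{a+T}\le Le^{-\gamma T}$. For a trajectory of~\eqref{sys} in $X$, the definitions give
\begin{align}
\Big(c\notin B_{a,T}\ \text{ and }\ \cR_i(e^{-\kappa T})\text{ holds for }a\le i\le a+T\Big)\ \Longrightarrow\ \Delta_{a+T}>Le^{-\gamma T}. \label{link}
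\end{align}

For each of the finitely many symbol sequences, the conditions defining $B_{a,T}$ can be written as $\Gamma(x_a,c,\xi)\le0$, with $\Gamma$ continuous in $(x_a,c)$ and measurable in $\xi$. Minimizing over the compact set $X$ shows that $B_{a,T}$ is closed and that $\{(c,\xi):c\in B_{a,T}\}$ is measurable.

\begin{lem}\label{key:lem}
Let $\mu$ be a H\"older law and $\gamma>0$. For every sufficiently small $\kappa>0$ there is $C$ such that
\[
\mu(B_{a,T})\le Ce^{-\kappa T}
\]
for all $a$, all $T\ge1$, and all realizations of $\xi$. The admissible range of $\kappa$ depends only on $n,m,\beta,\gamma$, and $C$ depends only on $n,m,X,L,\mu,\gamma,\kappa$.
\end{lem}

Step 2 below is the entropy decrement argument, in the spirit of \cite{Tao:16}. Step 3 excludes thresholds by counting switching sequences, as is done for piecewise contractions in \cite{Gaivao,GP:24}.

\begin{IEEEproof}
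We may take $a=0$ and assume that $T$ is large. Choose $\varepsilon\in(0,1/2)$ so small that
\[
\chi:=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)+2m\varepsilon\log2+m\varepsilon\gamma\le\beta\gamma/4.
\]
Put $\zeta:=\varepsilon\beta\gamma/(6m)$, and choose integers $M\ge\max\{2,\gamma/\zeta\}$ and $K>m\log2/\zeta$. Let
\begin{align}
0<\kappa\le\min\Big\{\frac{\beta\gamma}{4n},\ \frac{\zeta\varepsilon}{4m(n+1)M^K}\Big\}. \label{kappa}
\end{align}
Fix an $e^{-\kappa T}$-net of $X$ with at most $Ce^{n\kappa T}$ points. Let $z_i$ be the first net point within $e^{-\kappa T}$ of $x_i$.

Put $r:=Le^{-\varepsilon\gamma T}$. Call a time $k<T$ \emph{$j$-close} if $|h_{k,j}(x_k)-c_j|\le2r$. Let $A_j$ be the closed set of thresholds that admit a regular path with at least $\varepsilon T/m$ times that are $j$-close. Steps 1 and 2 show that $\mu(A_j)\le e^{-\kappa T}$.

(Step 1)
Suppose that $\mu(A_j)>e^{-\kappa T}$. Draw $c$ from $\mu$ conditioned on $A_j$. Choose a path witnessing $c\in A_j$ as a Borel function of $c$, for instance the lexicographically smallest in the compact set of witnesses. In Steps 1 and 2, all probabilities refer to this choice of $c$. Let $p_k$ be the probability that $k$ is $j$-close, so that $\sum_{k<T}p_k\ge\varepsilon T/m$.

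For $1\le\ell\le\varepsilon T/(2m)$, define
\[
W_{i,\ell}:=(s_i,\dots,s_{i+\ell-1}),\qquad V_\ell:=\lfloor e^{\gamma\ell}c_j\rfloor,
\]
where the indices of $s$ are read modulo $T$. We have $H(V_\ell)\le\gamma\ell+C$, and each value of $V_\ell$ has probability at most $Ce^{\kappa T-\beta\gamma\ell}$.

Let $0\le i<T-\ell$. If $i+\ell$ is $j$-close, then~\eqref{reg} and $r\le Le^{-\gamma\ell}$ give
\[
|c_j-h_{i+\ell,j}(\psi_{i,i+\ell}(z_i))|\le3Le^{-\gamma\ell}.
\]
Hence, with probability at least $p_{i+\ell}$, the variable $V_\ell$ lies in a list of at most $6L+2$ integers determined by $Y:=(z_i,W_{i,\ell})$. Under the product of the laws of $V_\ell$ and $Y$, the same event has some probability $q\le Ce^{\kappa T-\beta\gamma\ell}$. The data processing inequality for relative entropy, applied to the indicator of this event, yields
\[
I(V_\ell;Y)\ge p_{i+\ell}\log(1/q)-\log2\ge p_{i+\ell}\beta\gamma\ell-\kappa T-C.
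\]
Since $H(z_i)\le n\kappa T+C$, it follows that
\[
I(V_\ell;W_{i,\ell})\ge p_{i+\ell}\beta\gamma\ell-(n+1)\kappa T-C.
\]
For the remaining $i$ we use $I\ge0$. As $\sum_{k=\ell}^{T-1}p_k\ge\varepsilon T/(2m)$, we obtain
\begin{align}
\frac1{T\ell}\sum_{i=0}^{T-1}I(V_\ell;W_{i,\ell})\ge3\zeta-\frac{(n+1)\kappa T+C}{\ell}. \label{info}
\end{align}

(Step 2)
Define the entropy per symbol
\[
\bar H(\ell):=\frac1{T\ell}\sum_{i=0}^{T-1}H(W_{i,\ell})\in[0,m\log2].
\]
Subadditivity of conditional entropy gives
\[
H(W_{i,M\ell})\le H(V_\ell)+\sum_{u=0}^{M-1}H(W_{i+u\ell,\ell}\mid V_\ell).
\]
Sum over $i$ modulo $T$, divide by $TM\ell$, and use~\eqref{info}. The result is
\begin{align}
\bar H(M\ell)\le\bar H(\ell)-3\zeta+\frac\gamma M+\frac{(n+1)\kappa T+C}{\ell}. \label{decr}
\end{align}
Let $\ell_0:=\lfloor\varepsilon T/(2mM^K)\rfloor$. By~\eqref{kappa}, for large $T$ the last term of~\eqref{decr} is at most $\zeta$ whenever $\ell\ge\ell_0$. Also $\gamma/M\le\zeta$. Applying~\eqref{decr} to $\ell=\ell_0,M\ell_0,\dots,M^{K-1}\ell_0$ gives
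\[
\bar H(M^K\ell_0)\le m\log2-K\zeta<0,
\]
a contradiction. Hence $\mu(A_j)\le e^{-\kappa T}$.

(Step 3)
Let $c\in B_{0,T}\setminus\bigcup_jA_j$ lie in the support of $\mu$, and take a path witnessing $c\in B_{0,T}$. Fewer than $\varepsilon T$ times are close, that is, $j$-close for some $j$. Record the following data:
\begin{itemize}
\item the net point $z_0$;
\item a point $c'$ of the grid $r\mathbb Z^m$ with $\max_j|c'_j-c_j|\le r$;
\item the symbols $s_k$ for $k<\varepsilon T$;
\item the set of close times and the symbols at those times.
\end{itemize}
There are at most $Ce^{(n\kappa+\chi)T}\le Ce^{\beta\gamma T/2}$ possible records.

The record determines all symbols. Indeed, suppose that $s_0,\dots,s_{k-1}$ are known, that $k\ge\varepsilon T$, and that $k$ is not close. By~\eqref{reg}, the known number $h_{k,j}(\psi_{0,k}(z_0))-c'_j$ differs from $h_{k,j}(x_k)-c_j$ by at most $2r$. The two therefore have the same sign, which determines $s_{k,j}$.

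Consequently the record determines $\psi_{0,T}(z_0)$. Some $c_j$ lies within $2Le^{-\gamma T}$ of $h_{T,j}(\psi_{0,T}(z_0))$, so the thresholds with a given record lie in a set of measure at most $Ce^{-\beta\gamma T}$. Altogether,
\[
\mu(B_{0,T})\le me^{-\kappa T}+Ce^{-\beta\gamma T/2}\le Ce^{-\kappa T}.
\]
\end{IEEEproof}

\section{Proofs of Theorems~\ref{main:thm} and~\ref{det:thm}}\label{main:app}
Call a trajectory \emph{$\rho$-attracting at time $b$} if, for all $k\ge b$ and $|y-x_b|\le\rho$,
\[
|\psi_{b,k}(y)-x_k|\le e^{-\gamma(k-b)}\quad\text{and}\quad L|\psi_{b,k}(y)-x_k|<\Delta_k.
\]
By~\eqref{shadow}, any trajectory within $\rho$ of it at time $b$ has the same switching signal from then on and stays within $e^{-\gamma(k-b)}$. In particular, the two merge. We will use the implication
\begin{align}
\Big(\cR_{a+t}(e^{-\gamma t})\text{ holds and }\Delta_{a+T}>Le^{-\gamma T}\text{ for all }T\ge t\Big)\ \Longrightarrow\ e^{-2\gamma t}\text{-attracting at time }a+t. \label{attr}
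\end{align}
It holds because, for $|y-x_{a+t}|\le e^{-2\gamma t}$, the frozen distance at time $a+T$ is at most $e^{-\gamma t}e^{-2\gamma(T-t)}\le e^{-\gamma T}$. Let $Q_t$ be the largest size of a subset of $X$ whose pairwise distances exceed $e^{-2\gamma t}$.

\begin{IEEEproof}[Proof of Theorem~\ref{main:thm}]
(Step 1)
For given $\gamma$ and $\kappa$, consider the following Borel condition on $c$:
\begin{align}
\lim_{t\to\infty}\ \liminf_{a\to\infty}\ \sum_{T\ge t}\bP_0(c\in B_{a,T})=0. \label{good}
\end{align}
Let $\mu$ be a H\"older law, and let $\kappa$ be small. By Lemma~\ref{key:lem}, Fubini's theorem, and Fatou's lemma, the $\mu$-integral of the lower limit in~\eqref{good} is at most $Ce^{-\kappa t}$. This lower limit is nonincreasing in $t$, so~\eqref{good} holds $\mu$-almost everywhere.

Let $\gamma$ and $\kappa$ range over reciprocals of positive integers. Define $\cE$ as the set of $c$ for which, for some $\gamma$, the condition~\eqref{good} fails for every $\kappa\le\gamma$. Then $\cE$ is negligible.

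(Step 2)
Let $c\notin\cE$ be a threshold at which the system is branchwise contracting. Take $\gamma$ from Definition~\ref{bw:def}, and take $\kappa\le\gamma$ satisfying~\eqref{good}. Let $S_{a,t}$ be the event that $c\notin B_{a,T}$ for all $T\ge t$. It does not involve any initial state.

Call a trajectory \emph{$(a,t)$-good} if $\cR_{a+i}(e^{-\kappa\max\{t,i\}})$ holds for all $i\ge0$. By~\eqref{link} and~\eqref{attr}, on $S_{a,t}$ every $(a,t)$-good trajectory is $e^{-2\gamma t}$-attracting at time $a+t$. Hence
\begin{align}
\text{on $S_{a,t}$, the $(a,t)$-good trajectories form at most $Q_t$ merging classes.} \label{classes}
\end{align}
In the sure case, all trajectories are $(a,t)$-good once $e^{-\kappa t}\le\rho_0$. By~\eqref{good}, the union of the $S_{a,t}$ over all $a$ and all such $t$ has probability one. This proves 2).

(Step 3)
By~\eqref{bw}, the conditional probability, given $\cF_{a-1}$, that the trajectory from a given initial state is not $(a,t)$-good is at most $C_0\sum_{i\ge0}e^{-\alpha\kappa\max\{t,i\}}$. This is at most $1/8$ for all $t\ge t_*$, say.

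For each $t\ge t_*$, choose $a_\nu\to\infty$ that attains the lower limit in~\eqref{good} and along which the indicators of $S_{a_\nu,t}$ converge weakly in $L^2(\bP_0)$. Let $Z_t\in[0,1]$ be the limit. Since $\bE_0[Z_t]\to1$, almost surely $Z_t>1/2$ for some $t\ge t_*$. Put $N:=2Q_t$ for the first such $t$.

Fix $t\ge t_*$ and $2Q_t$ initial states. Let $E$ be the event that $Z_t>1/2$ and no two of their trajectories merge. By~\eqref{classes}, on $E\cap S_{a,t}$ at least half of these trajectories are not $(a,t)$-good. L\'evy's theorem gives $\bP_0(E\mid\cF_{a-1})\to1_E$ in $L^1$. Thus, for each of the trajectories, the probability that $E$ occurs and the trajectory is not $(a,t)$-good is at most $\bP_0(E)/8+o(1)$ as $a\to\infty$. It follows that
\[
\tfrac12\bP_0(E)\le\bE_0[Z_t1_E]=\lim_\nu\bP_0(E\cap S_{a_\nu,t})\le\tfrac14\bP_0(E).
\]
Hence $\bP_0(E)=0$. A countable union over $t$ and over tuples in $D$ proves 1).
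\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{det:thm}]
Let $X$ be a large closed ball in the common norm. It is invariant under all branches, and every trajectory enters it. Replace each $h_j$ by a Lipschitz extension of its restriction to $X$. With $\xi$ constant, the system is surely branchwise contracting at every $c$.

Let $c\notin\cE$. The sets $B_{a,T}$ are deterministic and do not depend on $a$, so~\eqref{good} says that $c\notin B_{a,T}$ for all $a$ and all large $T$. By~\eqref{link}, there is $t$ such that every trajectory in $X$ satisfies $\Delta_k>Le^{-\gamma t}$ for all $k\ge t$.

The time shifts of a trajectory are again trajectories, and there are finitely many merging classes. Hence $|z_{k+q}-z_k|=O(e^{-\gamma k})$ for some $q\ge1$, and $z_k$ converges exponentially to a periodic sequence. This sequence has positive margin, so the dynamics are continuous at its points, and it is a periodic orbit. Distinct periodic trajectories do not merge, so there are finitely many.
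\end{IEEEproof}

\section{Proof of Theorem~\ref{rand:thm}}
\begin{IEEEproof}
It suffices to prove~\eqref{margin} for small $r$. Fix $\kappa$ as in Lemma~\ref{key:lem}, and put
\[
T:=\lfloor\theta\log(L/r)\rfloor,\qquad\theta:=\min\{1/\gamma,\ \beta/(2m\log2)\}.
\]
Then $r\le Le^{-\gamma T}$. If $k-k_0\ge T$, apply~\eqref{link} with $a=k-T$. Lemma~\ref{key:lem} and~\eqref{bw} give
\[
(\mu\otimes\bP_0)(\Delta_k\le r)\le Ce^{-\kappa T}+(T+1)C_0e^{-\alpha\kappa T}.
\]
If $k-k_0<T$, then for fixed $\xi$ the state $x_k$ takes at most $2^{mT}$ values as $c$ varies. The probability is then at most $m2^{mT}C_\mu r^\beta\le Cr^{\beta/2}$. This proves~\eqref{margin} for some $\sigma\in(0,\alpha]$.

For the second assertion we may assume $0<d\le\rho$. By~\eqref{shadow}, the assertion holds if $\cR_{k_0}(\rho)$ occurs and $\Delta_k>L(d/\rho)e^{-2\gamma(k-k_0)}$ for all $k\ge k_0$. Now use~\eqref{bw} and sum~\eqref{margin} over $k$.
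\end{IEEEproof}

\section{Proof of Theorem~\ref{markov:thm}}\label{markov:app}
\begin{IEEEproof}
(Step 1)
There are finitely many initial modes. By Lemma~\ref{key:lem} and Fubini's theorem, for every H\"older law and every small $\kappa$, almost every $c$ satisfies
\[
\sum_Te^{\kappa T/2}\,\bP_0(c\in B_{0,T})<\infty\quad\text{for all initial modes.}
\]
Define the negligible set as in Appendix~\ref{main:app}, with this condition in place of~\eqref{good}. For $c$ outside it, \eqref{bw} and~\eqref{link} give $C,\sigma>0$ such that
\begin{align}
\bP_0(\Delta_T\le Le^{-\gamma T})\le Ce^{-\sigma T} \label{star}
\end{align}
for all $T$, initial states, and initial modes. The rest of the proof uses only Assumption~\ref{markov:asm}, branchwise contraction, and~\eqref{star}.

By the Markov property, \eqref{star} applies from any starting time. Using~\eqref{attr} with $a=b-t$, we obtain numbers $\epsilon_t\to0$, independent of the initial state and mode, such that
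\begin{align}
\bP_0(\text{the trajectory is not $e^{-2\gamma t}$-attracting at time }b)\le\epsilon_t\quad\text{for all }b\ge t. \label{often}
\end{align}
With probability at least $1-\epsilon_t$, the trajectory is therefore $e^{-2\gamma t}$-attracting infinitely often. Hence two trajectories almost surely merge on the event that their distance tends to zero.

(Step 2)
Consider $q\ge2$ trajectories with initial states $\mathbf x\in X^q$ and initial mode $\iota$. Let $\cS_K$ be the event that some two of them have equal switching signals and distance at most $e^{-\gamma(k-K)}$ at all times $k\ge K$. These events increase to the event $\cS$ that some two merge. Put $u_K(\mathbf x,\iota):=\bP_0(\cS_K)$. We claim that
\begin{align}
\text{if $\inf u_K=0$ for every $K$, then $\bP_0(\cS)=0$ for some $(\mathbf z,\iota)$.} \label{alt}
\end{align}

For $j\ge1$, choose $t_j$ with $\epsilon_{t_j}\le4^{-j}/(2q)$, and put $\rho_j:=e^{-2\gamma t_j}$. Let $v_j(x,\iota)$ be the probability that the trajectory from $(x,\iota)$ is not $\rho_j$-attracting at time $0$.

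Given $\nu\ge1$, put $b:=\max_{j\le\nu}t_j$, and start from a configuration with $u_{b+\nu}<1/\nu$. By~\eqref{often} and Markov's inequality, with probability at least $1/2$ we have $v_j(x^i_b,\iota_{b-1})\le2^{-j}$ for all $i\le q$ and $j\le\nu$. Also $\bE_0[u_\nu(\mathbf x_b,\iota_{b-1})]<1/\nu$. Hence there is a configuration $(\mathbf y^\nu,\iota^\nu)$ with
\[
u_\nu(\mathbf y^\nu,\iota^\nu)\le2/\nu,\qquad v_j(y^{\nu,i},\iota^\nu)\le2^{-j}\quad(i\le q,\ j\le\nu).
\]

Along a subsequence, $\iota^\nu=\iota$ is constant and $\mathbf y^\nu\to\mathbf z$. Fix $j$ and $K$, and let $\nu$ be large. With probability at least $1-q2^{-j}$, each trajectory $z^i_k$ has the switching signal of $y_k^{\nu,i}$ and stays within $e^{-\gamma k}$ of it. On this event, $\cS_K$ for $\mathbf z$ implies $\cS_\nu$ for $\mathbf y^\nu$, because $e^{\gamma K}+2\le e^{\gamma\nu}$. Thus $u_K(\mathbf z,\iota)\le2/\nu+q2^{-j}$. Letting $\nu$, $j$, and $K$ tend to infinity in this order proves~\eqref{alt}.

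(Step 3)
Choose $t$ with $\epsilon_t\le1/4$. Among any $2Q_t$ trajectories, with probability at least $1/2$, more than $Q_t$ are $e^{-2\gamma t}$-attracting at time $t$, and then two of them merge. Hence there is a largest $N\ge1$ for which some configuration of $N$ states almost surely has no merging pair. This property is almost surely inherited by the later configurations. By irreducibility, such a tuple $z^1,\dots,z^N$ exists for every initial mode. By Step 1, $\bP_0(|z_k^i-z_k^j|\to0)=0$ for $i\ne j$.

From now on let $q=N+1$. By~\eqref{alt} and the maximality of $N$, there is $K$ with $\inf u_K>0$.

(Step 4)
For a pair of trajectories $x^i,x^j$, let $\tau_{ij}$ be the first $k\ge K$ at which their distance exceeds $e^{-\gamma(k-K)}$ or their switching signals differ. The stopping time $\tau:=\max_{i\ne j}\tau_{ij}$ is infinite exactly on $\cS_K$.

Suppose that $\tau_{ij}=K+T$ with $T\ge1$, and put $T':=\lfloor T/2\rfloor$. If $\cR_{K+T'}(e^{-\gamma T'})$ holds for $x^i$, then the distance at time $K+T$ is at most $e^{-2\gamma(T-T')}\le e^{-\gamma T}$. The switching signals must then differ at that time, which forces $\Delta_{K+T}\le Le^{-\gamma T}$ for $x^i$. By~\eqref{bw} and~\eqref{star}, $\bP_0(\tau=K+T)$ decays exponentially in $T$, uniformly in the configuration. Since also $\bP_0(\tau<\infty)\le1-\inf u_K$, there is $\theta>0$ with
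\[
\vartheta:=\sup_{\mathbf x,\iota}\bE_0\big[e^{\theta(\tau+1)}1_{\{\tau<\infty\}}\big]<1.
\]

If $\tau<\infty$, restart this test at time $\tau+1$, and continue in the same way. Almost surely some test never fails. Its starting time $U$ satisfies $\bE_0[e^{\theta U}]\le\sum_{i\ge0}\vartheta^i$ by the strong Markov property.

Apply this to $(x_0,z^1,\dots,z^N)$. The pair that merges almost surely includes the trajectory from $x_0$. Therefore
\[
\bE_0\Big[\min_i|x_k-z^i_k|\Big]\le e^{-\gamma k/2}+\operatorname{diam}(X)\,\bP_0(U+K>k/2),
\]
which proves~\eqref{ref}.

Finally, if every pair converges with positive probability, then $N=1$, and the triangle inequality gives exponential decay. Conversely, exponential decay in the mean implies almost sure convergence.
\end{IEEEproof}

\section{Proof of Theorem~\ref{dither:thm}}
\begin{IEEEproof}
(Sufficiency)
By Proposition~\ref{bw:prop}, the system is branchwise contracting. Moreover, \eqref{dither} implies~\eqref{star}. By Appendix~\ref{markov:app}, the conclusions of Theorem~\ref{markov:thm} hold at the given $c$.

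Take $\ell,\delta,\Lambda,G_i$ from Appendix~\ref{bw:app} with $p=1$, and put $d_i:=|x_{i\ell}-x'_{i\ell}|$. Let $\tau$ be the first $i$ such that $d_i>\delta$ or the switching signals differ during block $i$. On $\{\tau>i\}$ we have $d_{i+1}\le G_id_i$. Hence
\[
\bE_0[d_i1_{\{\tau\ge i\}}]\le4^{-i}d_0.
\]
A first disagreement at a time $k$ in block $i$ requires $\Delta_k\le L\Lambda^\ell d_i$. Together with~\eqref{dither} and Markov's inequality for $d_i>\delta$, this gives
\[
\bP_0(\tau=i)\le C4^{-i}d_0.
\]
On $\{\tau=\infty\}$ the distance tends to zero almost surely. Thus sufficiently close pairs converge with positive probability, and by 2) so do all pairs. We conclude that $\bE_0[|x_k-x'_k|]\le C\lambda^k$ for some $\lambda<1$, uniformly in the initial states and mode.

For $i\ell\le k<(i+1)\ell$, apply this bound at the end of block $\tau$ to obtain
\[
\bE_0[|x_k-x'_k|]\le\Lambda^\ell4^{-i}d_0+\operatorname{diam}(X)\,\bP_0(\tau=i)+C\sum_{j<i}\bP_0(\tau=j)\lambda^{k-(j+1)\ell}.
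\]
The right-hand side is at most $C\lambda_1^kd_0$ for some $\lambda_1<1$.

(Necessity)
Condition 2) is immediate. By~\eqref{dither}, the margins $\Delta_0,\dots,\Delta_{k-1}$ are almost surely positive. The solution map then coincides with $\psi_{0,k}$ near $x_0$, so its derivative at $x_0$ is $\Phi_k$.

For $v\in X$, apply UIES to $x_0$ and $x_0+t(v-x_0)\in X$, divide by $t$, and let $t\downarrow0$. Fatou's lemma gives
\[
\bE_0[|\Phi_k(v-x_0)|]\le C\lambda^k\operatorname{diam}(X).
\]
Take affinely independent $v_0,\dots,v_n\in X$. Then $\bE_0[|\Phi_k(v_i-v_0)|]\le2C\lambda^k\operatorname{diam}(X)$ for each $i$. Since the vectors $v_i-v_0$ form a basis, 1) follows.
\end{IEEEproof}

\end{document}
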